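\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Ran}{\overline{\operatorname{Ran}}\,}

\begin{document}
\title[Copula Stability Bounds]{Copula Stability Bounds in Difference-in-Difference Settings: A Short Proof and Exact Conditions for Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghanem, K\'edagni and Mourifi\'e bound the counterfactual distribution of a treatment group for outcomes of any type. They assume that the horizontal copula between the untreated outcome and group membership is stable over time and strictly increasing. Under these assumptions, we give a short proof of their bounds and determine exactly when they are sharp, in the sense of being the best right-continuous bounds. The proof consists of a change of variable and a linear interpolation. The original theorem asserts sharpness whenever the pre-treatment distribution function has closed range. This is true of the upper bound, but false of the lower bound when a particular tie occurs between control-group probabilities in the two periods. After a correction at countably many probability levels, we obtain the identified interval at every point, with no condition on the range.
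\end{abstract}
\maketitle

\section{Introduction}

Wage floors, quotas and reporting thresholds create atoms in otherwise continuous outcome distributions. Evaluating such policies calls for identification results that do not depend on whether the outcome is continuous or discrete. \citet{GKM}, henceforth GKM, obtain one for the design with two groups and two periods. Their Theorem 1 assumes that the horizontal copula between the untreated outcome and group membership is time-invariant and strictly increasing. It bounds the counterfactual distribution of the treatment group, and it states that the bounds are sharp if the range of the pre-treatment cumulative distribution function (cdf), with $0$ and $1$ added, is closed.

Most of GKM's proof concerns sharpness. They work with ranks in the pooled population, and after treatment these ranks depend on the unknown counterfactual. This leads to a subcopula defined in seven cases, two lemmas and three claims to verify its monotonicity, and a trivariate copula joining the two periods. The construction is written out for the upper bound, in the case where that bound needs no adjustment for right-continuity.

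This paper works with ranks in the control group, which are observed in both periods. On that scale, the two assumptions say exactly that one continuous nondecreasing function turns the control cdf into the treatment-group cdf in both periods. The data determine this function except on the intervals skipped by the pre-treatment control cdf. The bounds hold because the function is monotone. Any value that monotonicity permits can be reached by redrawing the function as a polygonal line on those intervals.

The same argument shows that the sharpness clause cannot be proved as printed, because it is false. In Example \ref{ex:lower}, the range is closed and the counterfactual is point-identified, yet GKM's lower bound misses it by $1/2$ on an interval. We therefore prove their inequalities in full, and replace the sharpness clause by a necessary and sufficient condition for each bound to be the best right-continuous bound (Theorem \ref{thm}). Closed range implies the condition for the upper bound. We also find the identified interval at each point without any range condition, and we determine when each bound is itself a possible counterfactual (Corollary \ref{cor}). This last result contains the case that GKM construct.

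Section \ref{sec:main} states the assumptions and results and gives three examples. Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app} and use none of GKM's results.

\subsection*{Related Literature}

The function that links the two cdfs is GKM's \emph{rank mapping} (their Section 2.1). They derive it from the copula and use it to explain their result. We use the converse as well, which lets the whole proof take place on this scale. Bounds of this kind originate with \citet[Section 4]{AI}. Their analysis of discrete outcomes already rests on the freedom to distribute the treatment group within an interval of control ranks, and it uses linear interpolation across such intervals.

The closest later work is \citet[Theorem 1]{H}. For outcomes with finite support and any finite number of pre-treatment periods, he shows that the identified set under copula stability consists of all monotone vectors between two step functions of the control rank. With finite supports, our pointwise bounds reduce to his, and Lemma \ref{lem:interp} is the counterpart of his characterization for general outcomes. His theorem does not cover continuous or mixed outcomes, and the failures in Section \ref{sec:ex} cannot occur in his setting. We know of no proof for general outcomes other than GKM's.

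Finally, the extension of a horizontal section to a copula in \eqref{eq:copula} is standard. It is the interpolation used to extend subcopulas in \citet[Lemma 2.3.5]{N}; see also \citet{KKMS}.

\section{Analytical Framework and Main Results}\label{sec:main}

Let $D\in\{0,1\}$ indicate the treatment group, with $p=\mathbb P(D=1)\in(0,1)$ and $q=1-p$. Let $Y_{td}$ be the real-valued potential outcome in period $t$ under treatment status $d$. The researcher knows the law of $(Y_0,Y_1,D)$, where $Y_0=Y_{00}$ and $Y_1=DY_{11}+(1-D)Y_{10}$. Write
\[
A=F_{Y_{00}|D=0},\qquad B=F_{Y_{00}|D=1},\qquad H=F_{Y_{10}|D=0},\qquad G=F_{Y_{10}|D=1}.
\]
The first three cdfs are observed, and $G$ is the counterfactual. The (closed) support of $Y_{t0}$ given $D=d$ is $\mathbb Y_{t0|d}$. For $x\in[-\infty,\infty]$ we put $F_X(x)=\mathbb P(X\le x)$ and $F_X(x-)=\mathbb P(X<x)$. Right limits are written $f(y+)$, and $\Ran F=F(\R)\cup\{0,1\}$. The two quantile functions of $A$, with values in $[-\infty,\infty]$, are
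\[
Q^-(v)=\inf\{x\in\R:A(x)\ge v\},\qquad Q^+(v)=\sup\{x\in\R:A(x)\le v\}.
\]
Since $A\le v$ to the left of either quantile and $A\ge v$ to its right,
\begin{equation}\label{eq:quant}
A(x-)\le v\le A(x)\qquad\text{for } v\in[0,1] \text{ and } x\in\{Q^-(v),Q^+(v)\}.
\end{equation}

\subsection{Identifying Assumptions}

A copula is a function $C$ on $[0,1]^2$ with nonnegative increments over rectangles such that $C(u,0)=C(0,u)=0$ and $C(u,1)=C(1,u)=u$. It is a copula of $(Y,D)$ if $\mathbb P(Y\le y,D=0)=C(F_Y(y),q)$ for all $y$. The following are GKM's two assumptions.\footnote{Copulas are not unique when there are atoms. As in GKM's sharpness construction, the assumptions require that suitable ones exist.}

\begin{assumption}[Copula stability]\label{as:stab}
There are copulas $C_0$ of $(Y_{00},D)$ and $C_1$ of $(Y_{10},D)$ with the same horizontal section $c=C_0(\cdot,q)=C_1(\cdot,q)$.
\end{assumption}

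\begin{assumption}[Strict monotonicity]\label{as:inc}
The section $c$ is strictly increasing on $[0,1]$.
\end{assumption}

The \emph{identified set} $\G$ consists of the counterfactual cdfs of all laws of $(Y_{00},Y_{10},Y_{11},D)$ that satisfy both assumptions and reproduce the law of $(Y_0,Y_1,D)$.

\begin{definition}
A \emph{rank map} is a nondecreasing function $\Gamma$ from $[0,1]$ onto $[0,1]$. Equivalently, it is continuous and nondecreasing and fixes $0$ and $1$. It is \emph{admissible} if $B=\Gamma\circ A$.
\end{definition}

\begin{lemma}\label{lem:rank}
Assumptions \ref{as:stab} and \ref{as:inc} hold if and only if $G=\Gamma\circ H$ for some admissible $\Gamma$. In that case $\mathbb Y_{t0|1}\subseteq\mathbb Y_{t0|0}$ for $t=0,1$, and
\[
\G=\{\Gamma\circ H:\Gamma\text{ is admissible}\}.
\]
\end{lemma}

GKM impose these support inclusions separately. By the lemma, doing so changes neither the model nor $\G$.

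\subsection{Main Identification Result}

Define
\[
F^{LB}(y)=B\big(Q^+(H(y))-\big),\qquad F^{UB}(y)=B\big(Q^-(H(y))\big).
\]
The bounds in GKM's Theorem 1 are
\begin{equation}\label{eq:GKM}
\begin{aligned}
\underline F(y)&=\lim_{z\downarrow y}\ \sup\{F^{LB}(t):t\le z,\ t\in\mathbb Y_{10|0}\cup\{-\infty\}\},\\
\overline F(y)&=\lim_{z\downarrow y}\ \sup\{F^{UB}(t):t\le z,\ t\in\mathbb Y_{10|0}\cup\{-\infty\}\}.
\end{aligned}
\end{equation}
Both are right-continuous by design. We call $\underline F$ \emph{sharp} if it is the largest right-continuous function lying below every member of $\G$, and $\overline F$ \emph{sharp} if it is the smallest one lying above every member. Corollary \ref{cor} treats the stronger requirement that a bound belong to $\G$.

If $x$ is an atom of $A$, we call the open interval $(A(x-),A(x))$ the \emph{gap at $x$}. Gaps are disjoint and contain no number of the form $A(z)$ or $A(z-)$. For $v\in[0,1]$ and $x=Q^-(v)$, set
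\begin{equation}\label{eq:env}
\big(\underline\Gamma(v),\overline\Gamma(v)\big)=
\begin{cases}
\big(B(x-),\,B(x)\big)&\text{if }A(x-)<v<A(x),\\
\big(B(x),\,B(x)\big)&\text{if }v=A(x),\\
\big(B(x-),\,B(x-)\big)&\text{if }v=A(x-)<A(x).
\end{cases}
\end{equation}
These cases are exhaustive by \eqref{eq:quant}. The corrected bounds are
\[
L=\underline\Gamma\circ H,\qquad U=\overline\Gamma\circ H.
\]
To compare them with GKM's, we need two countable sets of probability levels:
\begin{align*}
E^{LB}&=\{A(x): x\text{ is an atom of }B\text{ and }A(z)>A(x)\text{ for all }z>x\},\\
E^{UB}&=\{A(x-): x\text{ is an atom of }B\text{ and }A(z)<A(x-)\text{ for all }z<x\}.
\end{align*}
There is a \emph{lower tie} if $H$ is constant on some nonempty open interval with value in $E^{LB}$. An \emph{upper tie} is defined in the same way with $E^{UB}$.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{as:stab} and \ref{as:inc} hold.
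\begin{enumerate}[(i)]
\item For all $y\in\R$, $\ \underline F(y)\le F_{Y_{10}|D=1}(y)\le\overline F(y)$.
\item For all $y\in\R$, $\ \{G(y):G\in\G\}=[L(y),U(y)]$. Moreover, $F^{LB}(y)=L(y)$ if and only if $H(y)\notin E^{LB}$, and $F^{UB}(y)=U(y)$ if and only if $H(y)\notin E^{UB}$.
\item $\underline F$ is sharp if and only if there is no lower tie, and $\overline F$ is sharp if and only if there is no upper tie. If $\Ran F_{Y_0}$ is closed, then $E^{UB}$ is empty, so $F^{UB}=U$ and $\overline F$ is sharp.
\end{enumerate}
\end{theorem}

The first period reveals the rank map outside the gaps, including at their endpoints. Inside a gap, the map can rise from one endpoint value to the other in any continuous monotone way. The formulas $F^{LB}$ and $F^{UB}$ express this, except that they treat the endpoints in $E^{LB}$ and $E^{UB}$ as though they were inside the gap. The discrepancy survives the right limit in \eqref{eq:GKM} only if $H$ stays at such an endpoint over an interval.

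\begin{remark}
Ties require an exact coincidence between the two periods. There are none if $B$ is continuous or if $\mathbb Y_{00|0}$ has no finite accumulation point, because $E^{LB}$ and $E^{UB}$ are then empty. There are also none if $\mathbb Y_{10|0}$ is an interval, because both sets lie in $(0,1)$. In these cases both of GKM's bounds are sharp, whether or not the range is closed.
\end{remark}

The next result concerns entire distributions.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{as:stab} and \ref{as:inc} hold.
\begin{enumerate}[(i)]
\item $U\in\G$ if and only if $U$ is a cdf. Also, $L\in\G$ if and only if there is no atom $x$ of $B$ for which $A(x)$ is the limit of a strictly increasing sequence of values of $H$.
\item $\overline F\in\G$ if and only if $\overline F$ is sharp and $U\in\G$. The same holds for $\underline F$ and $L$.
\item A cdf $F$ is a weak limit of members of $\G$ if and only if its support lies in $\mathbb Y_{10|0}$ and $L\le F\le U$ outside a countable set.
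\end{enumerate}
\end{corollary}

In particular, if $\Ran F_{Y_0}$ is closed and $\overline F=F^{UB}$ is a cdf, then $\overline F=U\in\G$. This is the case constructed in GKM's appendix. If there are no ties, then $\underline F=L$ and $\overline F=U$ outside a countable set. Part (iii) then shows that every cdf between GKM's bounds with support in $\mathbb Y_{10|0}$ is a weak limit of possible counterfactuals.

\subsection{Limits of the Sharpness Statement}\label{sec:ex}

In each example, $W$ is uniform on $[0,1]$ and $D$ is independent of the potential outcomes. Thus $A=B$, and both assumptions hold with $c(u)=qu$.

\begin{example}[Closed range does not make the lower bound sharp]\label{ex:lower}
Let $Y_{00}=\max\{W,1/2\}$ and let $Y_{10}$ be Bernoulli$(1/2)$. Then $\Ran F_{Y_0}=\{0\}\cup[1/2,1]$ is closed. Since $A(1/2)=B(1/2)=1/2$, every admissible map fixes $1/2$, and so $\G=\{H\}$. The counterfactual therefore equals $1/2$ on $[0,1)$. However, $Q^+(1/2)=1/2$ and $B(\tfrac12-)=0$, so $\underline F=F^{LB}=0$ on $[0,1)$.
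\end{example}

\begin{example}[The upper bound without closed range]
Let $Y_{00}=\min\{W,1/2\}$ and let $Y_{10}$ be Bernoulli$(1/2)$. Every admissible map is the identity on $[0,1/2)$ and fixes $1/2$ by continuity, so again $\G=\{H\}$. However, $Q^-(1/2)=1/2$ and $B(1/2)=1$, so $\overline F=1$ on $[0,1)$. In a footnote to their theorem, GKM conjecture that closed range can be dropped. The conjecture thus fails even for the upper bound alone.
\end{example}

\begin{example}[Sharp bounds need not be attained]
Let $Y_{00}$ be Bernoulli$(1/2)$ and let $Y_{10}=W$. The range is closed and there are no ties. The set $\G$ consists of the continuous cdfs supported in $[0,1]$ with $G(1/2)=1/2$. The bounds $\underline F$ and $\overline F$ are the cdfs of the uniform laws on $\{1/2,1\}$ and $\{0,1/2\}$, so neither belongs to $\G$. Also, $\overline F(1/2)=1$ while $U(1/2)=1/2$. Hence, even without ties, the sharpness of \eqref{eq:GKM} cannot in general mean attainment, or optimality at every single point.
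\end{example}

\section{Conclusion}\label{sec:conc}

A stable, strictly increasing horizontal copula is equivalent to a stable rank map between the two groups. Under these assumptions, identification reduces to the monotone interpolation of a function of one variable. This gives a short proof of GKM's bounds, shows that each is the best right-continuous bound exactly when the corresponding tie is absent, and yields the identified interval at every point for outcomes of any type.

\appendix
\renewcommand\thelemma{A.\arabic{lemma}}
\setcounter{lemma}{0}

\section{Proofs of the main results}\label{app}

\subsection{Proof of Lemma \ref{lem:rank}}

Copulas with common section $c$ at $q$ are copulas of $(Y_{00},D)$ and $(Y_{10},D)$ exactly when
\begin{equation}\label{eq:section}
c(qA+pB)=qA\qquad\text{and}\qquad c(qH+pG)=qH.
\end{equation}
The strictly increasing sections at $q$ are precisely the increasing bijections $c:[0,1]\to[0,q]$ for which $u-c(u)$ is nondecreasing. Indeed, for any section, the rectangles $[u,u']\times[q,1]$ show that $u-c(u)$ is nondecreasing. A strictly increasing section is therefore continuous, with $c(0)=0$ and $c(1)=q$. Conversely, any such bijection is the section of
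\begin{equation}\label{eq:copula}
C(u,w)=c(u)\,\frac{\min\{w,q\}}{q}+\big(u-c(u)\big)\,\frac{\max\{w-q,0\}}{p}.
\end{equation}
This is a copula, since it has the required boundary values and each term is a nondecreasing function of $u$ times a nondecreasing function of $w$.

Now make the change of variable
\begin{equation}\label{eq:change}
c^{-1}(qv)=qv+p\,\Gamma(v),\qquad v\in[0,1].
\end{equation}
At $u=c^{-1}(qv)$ it reads $u-c(u)=p\,\Gamma(v)$, so each strictly increasing section defines a rank map. Conversely, for each rank map the right side of \eqref{eq:change} is an increasing bijection of $[0,1]$. It defines an increasing bijection $c:[0,1]\to[0,q]$, and $u-c(u)$ is nondecreasing by the same identity. Applying $c^{-1}$ turns \eqref{eq:section} into $B=\Gamma\circ A$ and $G=\Gamma\circ H$. This proves the equivalence.

The support inclusions hold because $\Gamma\circ F$ is constant on every open interval on which $F$ is constant. Finally, if $\Gamma$ is admissible, then $\Gamma\circ H$ is a cdf. Replace $Y_{10}$ on the event $\{D=1\}$ by an independent draw from it. This leaves $(Y_0,Y_1,D)$ unchanged, and the new law satisfies both assumptions by the equivalence. Hence $\Gamma\circ H\in\G$. \qed

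\subsection{An Interpolation Lemma}

From now on Assumptions \ref{as:stab} and \ref{as:inc} hold, so an admissible map exists. By continuity, every admissible $\Gamma$ satisfies
\begin{equation}\label{eq:known}
\Gamma(A(x))=B(x),\qquad \Gamma(A(x-))=B(x-),\qquad x\in[-\infty,\infty].
\end{equation}
In particular, every atom of $B$ is an atom of $A$.

\begin{lemma}\label{lem:interp}
Every admissible $\Gamma$ satisfies $\underline\Gamma\le\Gamma\le\overline\Gamma$, with equality throughout outside the gaps. Conversely, let $V\subseteq[0,1]$ have finitely many points in each gap. Let $g:V\to[0,1]$ be nondecreasing within each gap, with $\underline\Gamma\le g\le\overline\Gamma$. Then some admissible map equals $g$ on $V$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be admissible. By \eqref{eq:env} and \eqref{eq:known}, $\underline\Gamma=\Gamma=\overline\Gamma$ outside the gaps, while on a gap $(a,b)$ we have $\underline\Gamma=\Gamma(a)$ and $\overline\Gamma=\Gamma(b)$. This gives the first statement.

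For the converse, replace $\Gamma$ on each gap $(a,b)$ by the polygonal line from $(a,\Gamma(a))$ to $(b,\Gamma(b))$ through the points $(v,g(v))$ with $v\in V\cap(a,b)$. The new function is nondecreasing and has the same image as $\Gamma$, so it is a rank map. It is admissible because no value of $A$ lies in a gap. It equals $g$ on $V$, by construction inside the gaps and by the first statement outside them.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\subsubsection*{(i) Derivation of the bounds}
Write $G=\Gamma\circ H$ with $\Gamma$ admissible, and let $v=H(y)$. By \eqref{eq:quant}, $A(Q^+(v)-)\le v\le A(Q^-(v))$. Applying $\Gamma$ and using \eqref{eq:known} gives
\begin{equation}\label{eq:raw}
F^{LB}(y)\le G(y)\le F^{UB}(y),\qquad y\in\R.
\end{equation}
Both $F^{LB}$ and $F^{UB}$ are nondecreasing functions of $H$, and the largest $t\le z$ in $\mathbb Y_{10|0}\cup\{-\infty\}$ has $H(t)=H(z)$. Hence \eqref{eq:GKM} reduces to
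\begin{equation}\label{eq:right}
\underline F(y)=F^{LB}(y+),\qquad \overline F(y)=F^{UB}(y+).
\end{equation}
Taking right limits in \eqref{eq:raw} proves (i).

\subsubsection*{(ii) The identified interval}
Let $v=H(y)$. Lemma \ref{lem:rank} and Lemma \ref{lem:interp} with $V=\{v\}$ give $\{G(y):G\in\G\}=[L(y),U(y)]$.

If $v$ lies in the gap at $x$, then $Q^-(v)=Q^+(v)=x$. Thus $F^{LB}(y)=L(y)$ and $F^{UB}(y)=U(y)$, and $v$ is in neither $E^{LB}$ nor $E^{UB}$.

Otherwise $L(y)=U(y)=\Gamma(v)$, and for each quantile one of the inequalities in \eqref{eq:quant} is an equality. With $x=Q^+(v)$, the number $F^{LB}(y)=\Gamma(A(x-))$ therefore differs from $\Gamma(v)$ exactly when $v=A(x)$ and $B(x-)<B(x)$. This says that $v\in E^{LB}$. With $x=Q^-(v)$, the number $F^{UB}(y)=\Gamma(A(x))$ differs from $\Gamma(v)$ exactly when $v=A(x-)$ and $B(x-)<B(x)$. This says that $v\in E^{UB}$.

\subsubsection*{(iii) Sharpness of the bounds}
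By (ii), $L$ and $U$ are the pointwise minimum and maximum of $\G$, so they are nondecreasing. Taking right limits shows that the best right-continuous bounds on $\G$ are $L(\cdot+)$ and $U(\cdot+)$.

If there is no lower tie, $H$ takes each value in the countable set $E^{LB}$ at most once. By (ii), $F^{LB}=L$ outside a countable set, and \eqref{eq:right} gives $\underline F=L(\cdot+)$. If there is a lower tie, $F^{LB}$ and $L$ are different constants on an open interval, so $\underline F\ne L(\cdot+)$. The same argument applies to $F^{UB}$, $U$ and $E^{UB}$.

Finally, suppose that $E^{UB}$ is not empty, and take $x$ as in its definition. Since $F_{Y_0}=qA+pB$, we have $F_{Y_0}(z)<F_{Y_0}(x-)<F_{Y_0}(x)$ for all $z<x$. Thus $F_{Y_0}(x-)$ is a limit point of $\Ran F_{Y_0}$ that does not belong to it, and the range is not closed. \qed

\subsection{Proof of Corollary \ref{cor}}

(i) Every member of $\G$ is a cdf. Conversely, let $U$ be a cdf and let $x$ be an atom of $B$. Suppose that values $H(y_n)$ in the gap at $x$ decrease strictly to $A(x-)$. Then $y_n\downarrow y\in[-\infty,\infty)$ with $H(y)=A(x-)$. Hence $U(y_n)=B(x)$ does not tend to $U(y)=B(x-)$, which is impossible for a cdf. We can therefore choose $v_x$ in this gap, below all the values of $H$ that the gap contains. Lemma \ref{lem:interp} gives an admissible $\Gamma$ with $\Gamma(v_x)=B(x)$ for every atom $x$ of $B$. In the gaps at these atoms, $\Gamma=\overline\Gamma$ at all values of $H$ by monotonicity. Everywhere else $\underline\Gamma=\overline\Gamma$. Thus $U=\Gamma\circ H\in\G$.

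If the stated condition for $L$ holds, choose $v_x$ in the gap above all the values of $H$ that it contains, and prescribe $\Gamma(v_x)=B(x-)$. This gives $L=\Gamma\circ H\in\G$. If instead $H(y_n)$ increases strictly to $A(x)$ for an atom $x$ of $B$, then $L(y_n)=B(x-)$ for large $n$. Every $G\in\G$ has $G(y_n)\to B(x)$ by \eqref{eq:known} and continuity, so $L\notin\G$.

(ii) If $\overline F\in\G$, it is the greatest member of $\G$, so it is sharp and equals $U$. If $U\in\G$, then $U$ is the smallest right-continuous upper bound, so a sharp $\overline F$ equals it. Reversing the order gives the statement for $\underline F$ and $L$.

(iii) Weak limits preserve the inequalities at continuity points, and they preserve full mass on the closed set $\mathbb Y_{10|0}$. This proves necessity. For sufficiency, take a dense sequence $(y_i)$ of continuity points of $F$ at which $L\le F\le U$. If $y_i<y_j$ and $H(y_i)=H(y_j)$, then $(y_i,y_j)$ misses $\mathbb Y_{10|0}$, so $F(y_i)=F(y_j-)=F(y_j)$. Hence $g(H(y_i))=F(y_i)$ defines a nondecreasing function $g$ between $\underline\Gamma$ and $\overline\Gamma$. Lemmas \ref{lem:rank} and \ref{lem:interp} give $G_n\in\G$ equal to $F$ at $y_1,\dots,y_n$. Then $G_n\to F$ on a dense set, and therefore weakly. \qed

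\end{document}
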